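\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Sw}{\operatorname{Sw}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}
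\newcommand{\Ups}{\Upsilon}

\title{Seam Removal for Exact ReLU Realization\\ at Fixed Width and Linear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks built from the discontinuous switch
\[
\Sw(g,u)=u\,\mathbf 1_{\{g>0\}} .
\]
They express digit extraction, matrix selection and other branching on affine tests, and so contain the cascade algorithms for refinement iterates. We ask when continuity of the final output is enough to remove all the intermediate jumps.

For curves it always is. A continuous curve computed by a switching network of width \(W\) and depth \(n\), with arbitrary real coefficients and at most \(W\) components, is computed exactly by a ReLU network of width \(14W+4\) and depth \(n+1\). In any fixed input dimension we obtain width \(O(W)\) and depth \(n+O(h)\), provided the linear pieces of the output are bounded by hyperplanes with \(h\)-bit coefficients in a fixed real number field. The values on the pieces may be arbitrary reals, and no mesh regularity is assumed. The main ingredient is a universal controller, based on lattice reduction, of fixed width and depth \(O(h)\).

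Thus, for all curves, and for multivariate functions with \(h=O(n)\), exact ReLU realizability at fixed width and depth \(O(n)\) is equivalent to continuity together with computability in \(O(n)\) branching steps on boundedly many real registers. Applications include nonuniform and nonlinear refinement, subdivision without an underlying lattice, and curves assembled by copying, at one layer per copy.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

The \(n\)th iterate of a refinement operator can have exponentially many linear pieces, but the cascade algorithm evaluates it in \(O(n)\) steps with bounded memory. That algorithm is not a ReLU network. It extracts digits of the input, so its intermediate states jump, although its output is continuous. We call the places where they jump \emph{seams}.

Daubechies et al.\ \cite{DDD} overcame this difficulty for scalar binary refinement and obtained exact ReLU realizations of fixed width and depth \(O(n)\). Bolorkhuu and Gantumur \cite{BG1} treated vector-valued \(M\)-ary refinement by moving the residual onto a polygonal loop. Later papers added tensor products \cite{G1}, forcing terms \cite{BG2,BG3} and bounded weights \cite{G2}. The most general results known to us cover stage-dependent affine refinement on a lattice in any dimension \cite{GB,Per}; the introduction of \cite{GB} also describes work of Li and Wang on nonstationary binary masks.

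Each of these constructions uses a device fitted to the residual dynamics, such as a loop, a fold, an offset frame or an atlas of the torus. This leaves open how much of that structure is needed. Does \emph{every} short bounded-memory algorithm with a continuous output give a ReLU network of the same order of width and depth? We show that it does in one variable, and in any fixed number of variables when the coefficients come from a fixed finite set of algebraic numbers.

Branching has also been studied outside refinement theory. Huybrechs \cite{Huy} discusses the conversion of individual conditionals with continuous outcome. Hertrich and Sering \cite{HS} and Hertrich and Loho \cite{HL} asked whether efficiently computable continuous piecewise linear functions have ReLU networks of polynomial size. The recent paper \cite{VEF} derives such networks from efficient optimization, in particular for weighted matching. We claim no novelty for polynomial-size conclusions. They give neither fixed width nor linear depth, and so do not recover even the theorem of \cite{DDD}. Here the width grows by a constant factor and the depth by an additive term. The function values, and for curves also the breakpoints, may be arbitrary real numbers.

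\subsection{Main results}

Following \cite{DHP}, we write \(\Ups_{W,n}(\ReLU;d,p)\) for the maps \(\R^d\to\R^p\) computed by ReLU networks with at most \(n\) hidden layers of width at most \(W\). The class \(\Ups_{W,n}(\Sw;d,p)\) of \emph{switching networks} is defined in the same way, except that each neuron outputs \(\Sw(g,u)\), where \(g\) and \(u\) are two affine functions of the preceding layer. A function on a subset of \(\R^d\) belongs to one of these classes if it is the restriction of a member. We assume throughout that \(W\ge p\).

Since \(\ReLU(g)=\Sw(g,g)\), every ReLU network is a switching network of the same width and depth. Our results go in the other direction.

\begin{theorem}[Curves]\label{thm:curves}
Let \(I\) be a compact interval. If \(\gamma:I\to\R^p\) is continuous and belongs to \(\Ups_{W,n}(\Sw;1,p)\), then
\[
\gamma\in\Ups_{14W+4,\;n+1}(\ReLU;1,p).
\]
\end{theorem}

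The proof extends to several variables, still with arbitrary real coefficients, when the angles of the cells of the switching network are bounded below (Theorem~\ref{thm:geometric}). In general, however, exponentially many cells can meet at a point, and a different method is needed.

Let \(\K\subset\R\) be a number field. A function has \emph{height at most \(h\)} over \(\K\) if it is affine on closed polytopes that cover its domain and are defined by inequalities with \(h\)-bit coefficients in the ring of integers of \(\K\) (Definition~\ref{def:height}). This restricts the positions of the pieces but not the values on them.

\begin{theorem}[Arbitrary dimension]\label{thm:arithmetic}
For every \(d\) and \(\K\) there is a constant \(C\) with the following property. Let \(\Omega\subset\R^d\) be a polytope, and let \(f:\Omega\to\R^p\) have height at most \(h\) over \(\K\), where \(h\ge1\). If \(f\in\Ups_{W,n}(\Sw;d,p)\), then
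\[
f\in\Ups_{CW,\;n+Ch}(\ReLU;d,p).
\]
For fixed \(\K\), the constant \(C\) is bounded by a polynomial in \(d\).
\end{theorem}

Together these results characterize the complexity class that appears in \cite{DDD,BG1,GB}.

\begin{corollary}[Characterization]\label{cor:char}
Let \(f_n:[0,1]^d\to\R^p\), \(n\ge1\), be continuous. Assume that \(d=1\), or that \(f_n\) has height \(O(n)\) over a fixed real number field. Then the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the \(f_n\) have exact ReLU realizations of fixed width and depth \(O(n)\);
\item the \(f_n\) are computed by switching networks of fixed width and depth \(O(n)\).
\end{enumerate}
The height assumption holds automatically if the networks in \textup{(ii)} take their coefficients from a fixed finite set of real algebraic numbers.
\end{corollary}

Our estimates concern width and depth only. The weights can be very large, so the bounded-weight statements of \cite{G2,GB,Per} are not superseded. In dimension \(d\ge2\) we also leave open the case in which the angles degenerate and no height bound is available.

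\subsection{Structure of the paper}

Section~\ref{sec:prelim} introduces cells and heights and proves two elementary lemmas. Section~\ref{sec:geometric} proves the geometric theorem, which contains Theorem~\ref{thm:curves}. Section~\ref{sec:arithmetic} constructs the lattice controller and proves Theorem~\ref{thm:arithmetic}. Section~\ref{sec:applications} derives Corollary~\ref{cor:char} and gives applications, and Section~\ref{sec:conclusions} states the remaining questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Network conventions}

We write \(t_+=\ReLU(t)\) and \(t_-=(-t)_+\), and \(|\cdot|\) is the Euclidean norm. CPwL means continuous and piecewise affine with finitely many pieces. Polytopes are compact and convex, and the domain \(\Omega\) has nonempty interior.

A ReLU layer carries a signed value with two neurons, by \(t=t_+-t_-\). It computes a minimum with three, by \(\min\{s,t\}=s-(s-t)_+\). Depths add under composition, and widths add when networks run in parallel. A ReLU network without biases is positively homogeneous; in particular, it maps \(0\) to \(0\).

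A switching layer carries a value as \(\Sw(1,u)\). It computes ``if \(g>0\) then \(u\) else \(v\)'' as \(v+\Sw(g,u-v)\). Hence a fixed program made of affine assignments and sign tests, which stops within \(T\) steps, is a switching network of fixed width and depth \(O(T)\): one more register holds the program counter. The coefficients may also vary from one layer to the next.

\subsection{Patterns and cells}

Consider a switching network with output \(f\) on \(\Omega\). A \emph{pattern} \(\sigma\) assigns a bit \(\sigma_\nu\) to every neuron \(\nu\). Replacing \(\Sw(g,u)\) at \(\nu\) by \(\sigma_\nu u\) gives the \emph{frozen network}. Its tests \(g^\sigma_\nu\), its value inputs \(u^\sigma_\nu\) and its output \(f^\sigma\) are affine functions of \(x\).

By induction over the layers, the set of inputs at which the original network has pattern \(\sigma\) is
\[
C_\sigma=\{x\in\Omega:\ g^\sigma_\nu(x)>0\text{ if }\sigma_\nu=1,\quad g^\sigma_\nu(x)\le0\text{ if }\sigma_\nu=0\}.
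\]
Let \(P_\sigma\) be the polytope obtained by making these inequalities weak. If \(z\in C_\sigma\) and \(x\in P_\sigma\), then the segment \((x,z]\) lies in \(C_\sigma\). Thus, when \(f\) is continuous,
\begin{equation}\label{eq:closure}
C_\sigma\neq\emptyset\quad\Longrightarrow\quad P_\sigma=\overline{C_\sigma}\quad\text{and}\quad f=f^\sigma\text{ on }P_\sigma .
\end{equation}
The \emph{cells} of the network are the sets \(P_\sigma\) for which \(C_\sigma\) has nonempty interior. Their union is closed and dense in \(\Omega\), so they cover \(\Omega\).

\subsection{Height}

Let \(\cO\) be the ring of integers of \(\K\), and fix a \(\Z\)-basis \(\omega_1=1,\omega_2,\dots,\omega_r\). For \(a=(a_0,\dots,a_d)\in\cO^{d+1}\), define \(\hat a\in\Z^{(d+1)r}\) by \(a_i=\sum_l\hat a_{il}\omega_l\). For \(x\in\R^d\) put \(\bar x=(1,x)\).

\begin{definition}[Height]\label{def:height}
Let \(h\ge1\) be an integer. A map \(f:\Omega\to\R^p\) has \emph{height at most \(h\)} over \(\K\) if \(\Omega\) is a finite union of polytopes on each of which \(f\) is affine, and each of which is defined by inequalities
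\[
a\cdot\bar x\ge0,\qquad a\in\cO^{d+1},\quad\|\hat a\|_\infty\le2^h .
\]
\end{definition}

Such a map is continuous, because the polytopes are closed.

\subsection{Soft switches and exact penalties}

We repeatedly use the identity
\begin{equation}\label{eq:soft}
(Ka+u)_+-Ka_+=\Sw(a,u)\qquad\text{if }|u|\le K|a| .
\end{equation}

\begin{lemma}[Realization on finitely many rays]\label{lem:rays}
Let \(\Phi\in\Ups_{W,n}(\Sw;d,p)\), and let \(E\subset\R^d\) be finite. There is a bias-free ReLU network of width \(2W+1\) and depth \(n\) that maps \((\mu,\mu z)\) to \(\mu\Phi(z)\) for all \(\mu\ge0\) and \(z\in E\).
\end{lemma}

\begin{proof}
Choose \(\varepsilon>0\) smaller than every positive test value that occurs for an input in \(E\). Replace each neuron by the left side of \eqref{eq:soft} with \(a=g-\varepsilon\). Only finitely many pairs \((a,u)\) occur, and \(a\ne0\) in all of them. For large \(K\) the new network therefore agrees with \(\Phi\) on \(E\). Now carry \(\mu\) in one extra neuron per layer and replace every bias \(c\) by \(c\mu\). The result is correct for \(\mu=1\), and hence for all \(\mu\ge0\) by homogeneity.
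\end{proof}

The next lemma is the compact case of the polyhedral error bounds that go back to Hoffman \cite{Hof}.

\begin{lemma}[Exact penalty]\label{lem:penalty}
Let \(\varphi,\rho:\Omega\to\R\) be CPwL, with \(\rho\ge0\), and suppose that \(\varphi=0\) wherever \(\rho=0\). Then \(|\varphi|\le\Lambda\rho\) on \(\Omega\) for some \(\Lambda\ge0\).
\end{lemma}

\begin{proof}
Triangulate \(\Omega\) so that both functions are affine on every simplex. The hypothesis lets us choose \(\Lambda\) such that \(\Lambda\rho\pm\varphi\ge0\) at all vertices. These inequalities extend to the simplices.
\end{proof}

\section{Inward probes and the geometric theorem}\label{sec:geometric}

\subsection{Overview}

A soft switch is unreliable near a seam. We therefore make the decisions at a nearby point, the \emph{probe}, and replay them on the true input. At the same time we accumulate a nonnegative \emph{defect}, whose vanishing certifies that the replay is correct. Adding a large multiple of the defect turns each candidate into an upper bound, and the least candidate is exact.

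A minimum of two surrogates is already used in \cite{DDD,BG1}. There it recovers a scalar factor from a nonnegative hat supported away from the seam. The defect makes both conditions on the hat unnecessary, and lets the minimum act on the whole computation.

\begin{definition}
A finite set \(U\subset\R^d\) is an \emph{inward set} for a switching network on \(\Omega\) if, for every cell \(P\) and every \(x\in P\), there are \(e\in U\) and \(t>0\) with \(x+te\in\intr P\).
\end{definition}

\begin{theorem}[Geometric theorem]\label{thm:geometric}
Let \(\Omega\) have \(m\) facets. Suppose that a switching network of width \(W\) and depth \(n\) has a continuous output \(f:\Omega\to\R^p\) and an inward set \(U\). Then
\[
f\in\Ups_{|U|(7W+m),\;n+\lceil\log_2|U|\rceil}(\ReLU;d,p).
\]
\end{theorem}

For \(d=1\) the cells are intervals, so we may take \(U=\{-1,1\}\) and \(m=2\). This gives Theorem~\ref{thm:curves}. In higher dimensions, suppose that every tangent cone of every cell contains a circular cone of angle \(\alpha\). Then a sufficiently fine net of the unit sphere is an inward set, and its size depends only on \(d\) and \(\alpha\).

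\subsection{A uniform probe length}

\begin{lemma}\label{lem:probe}
There are \(\delta,\eta>0\) such that, for every cell \(P_\sigma\) and every \(x\in P_\sigma\), some \(e\in U\) satisfies
\[
x+\delta e\in P_\sigma,\qquad g^\sigma_\nu(x+\delta e)\ge2\eta\quad\text{whenever }\sigma_\nu=1 .
\]
\end{lemma}

\begin{proof}
Let \(P=P_\sigma\) be a cell. The sets
\[
\{x\in P:\ x+\delta e\in\intr P\text{ for some }e\in U\},\qquad\delta>0,
\]
are relatively open and cover \(P\). By convexity they increase as \(\delta\) decreases, so by compactness they equal \(P\) for all small \(\delta\). Fix a \(\delta\) that works for all the cells.

The function \(\max_{e\in U}\dist(x+\delta e,\R^d\setminus P)\) is continuous and positive on \(P\). Hence the point \(x+\delta e\) can always be chosen in a fixed compact subset of \(\intr P\). If \(\sigma_\nu=1\), then \(g^\sigma_\nu\) is affine, nonnegative on \(P\), and not identically zero. It therefore has a positive minimum on that compact set. Let \(2\eta\) be a positive lower bound for these finitely many minima.
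\end{proof}

\subsection{Probe, replay and defect}

Choose \(K\) so that \(|u^\sigma_\nu|\le K\eta\) on \(\Omega\) for all \(\sigma\) and \(\nu\). Fix \(e\in U\). We build two tracks, both using the affine maps of the given network. The probe track has input \(z=x+\delta e\), and the replay track has input \(x\).

At a neuron \(\nu\), let \(g,u\) be the inputs on the probe track and \(g',u'\) those on the replay track. Put \(a=g-\eta\). The values of the neuron on the two tracks are defined to be
\begin{equation}\label{eq:tracks}
(Ka+u)_+-Ka_+\qquad\text{and}\qquad(Ka+u')_+-Ka_+ .
\end{equation}
Thus the probe controls both switches. We also form
\[
c_\nu=(a+\eta)_+-2a_++(a-\eta)_+,\qquad
c'_\nu=a_++(g')_+-(a+g')_+ .
\]
Both quantities are nonnegative, and
\begin{equation}\label{eq:zero}
c_\nu=0\iff|a|\ge\eta,\qquad c'_\nu=0\iff ag'\ge0 .
\end{equation}
Write \(\Omega=\{x:\psi_i(x)\ge0,\ 1\le i\le m\}\) with affine \(\psi_i\). Let \(f_e(x)\) be the output of the replay track, and define the defect
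\[
\rho_e(x)=\sum_{i=1}^m\psi_i(z)_-+\sum_\nu(c_\nu+c'_\nu).
\]

Each neuron has been replaced by seven ReLUs in a single layer, with arguments
\[
a,\quad a+\eta,\quad a-\eta,\quad Ka+u,\quad Ka+u',\quad g',\quad a+g' .
\]
The first layer needs \(m\) more neurons for the facet terms. Each later layer needs one more for the nonnegative partial sum of \(\rho_e\). Hence \((f_e,\rho_e)\) has width \(7W+m\) and depth \(n\).

\begin{proposition}[Exactness of the certificate]\label{prop:certificate}
Let \(x\in\Omega\).
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If \(\rho_e(x)=0\), then \(f_e(x)=f(x)\).
\item There is an \(e\in U\) with \(\rho_e(x)=0\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The facet terms vanish, so \(z\in\Omega\). Let \(\sigma\) be the pattern of the original network at \(z\). We claim that the two tracks coincide with the frozen network at \(z\) and at \(x\), respectively.

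Suppose this holds before the layer of \(\nu\). Then \(g=g^\sigma_\nu(z)\), \(g'=g^\sigma_\nu(x)\), and \(|u|,|u'|\le K\eta\). Since \(c_\nu=0\), either \(g\le0\) or \(g\ge2\eta\). Thus \(|a|\ge\eta\), and \(a>0\) exactly when \(\sigma_\nu=1\). By \eqref{eq:soft}, the values \eqref{eq:tracks} are \(\sigma_\nu u\) and \(\sigma_\nu u'\). This proves the claim.

By \eqref{eq:zero}, the equations \(c'_\nu=0\) now say that \(x\in P_\sigma\). Since \(z\in C_\sigma\), it follows from \eqref{eq:closure} that \(f(x)=f^\sigma(x)=f_e(x)\).

(ii) Choose a cell \(P_\sigma\) containing \(x\), and take \(e\) from Lemma~\ref{lem:probe}. Then \(g^\sigma_\nu(z)\ge2\eta\) when \(\sigma_\nu=1\), and \(g^\sigma_\nu(z)\le0\) otherwise. The same induction shows that both tracks coincide with the frozen network and that every \(c_\nu\) vanishes. The terms \(c'_\nu\) vanish because \(x\in P_\sigma\), and the facet terms vanish because \(z\in\Omega\).
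\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
By \eqref{eq:closure}, \(f\) is CPwL. Apply Lemma~\ref{lem:penalty} to \(\rho_e\) and each component of \(f_e-f\), using Proposition~\ref{prop:certificate}(i). For large \(\Lambda\) we obtain \(f_e+\Lambda\rho_e\mathbf1\ge f\) componentwise, for all \(e\in U\). By part (ii), at every point equality holds for some \(e\). Therefore
\[
f=\min_{e\in U}\,(f_e+\Lambda\rho_e\mathbf1)\qquad\text{on }\Omega .
\]
Run the \(|U|\) networks in parallel, and take the componentwise minimum in \(\lceil\log_2|U|\rceil\) further layers of width at most \(3p|U|\).
\end{proof}

\section{Exact lattice controller and the arithmetic theorem}\label{sec:arithmetic}

\subsection{Overview}

When \(2^n\) cells share a vertex, every inward set has at least \(2^n\) elements. To prove Theorem~\ref{thm:arithmetic} we instead compute the probes from the input. In homogeneous coordinates, we write the input as a signed sum of boundedly many vectors. Each vector lies on one of finitely many rays, and in every closed piece of height at most \(h\) that contains the input. Lemma~\ref{lem:rays} evaluates the function on these vectors, and linearity gives the value at the input.

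Decompositions that preserve the signs of all short integer forms are due to Frank and Tardos \cite{FT}. We need one that a ReLU network can compute at fixed width and in depth linear in \(h\). The proof has five steps.
\begin{enumerate}[leftmargin=2em]
\item In \S\ref{ss:routines} we implement arithmetic and Euclid's algorithm in linear depth.
\item In \S\ref{ss:lattice} we give a lattice reduction step whose number of arithmetic operations is bounded independently of \(h\).
\item In \S\ref{ss:digits} we pass between real and integer data, and choose offsets so that most attempts at rounding avoid all seams.
\item In \S\ref{ss:controller} we assemble the controller.
\item In \S\ref{ss:final} we pass from \(\Z\) to \(\cO\) and finish the proof.
\end{enumerate}

Until \S\ref{ss:final}, fix integers \(D,h\ge1\) and put
\begin{equation}\label{eq:constants}
H=2^hD,\qquad\Xi=H^{3D^2},\qquad R=(H^4\Xi)^D,\qquad N=\Xi(DR)^{D+1}+1 .
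\end{equation}
Note that \(H\ge2D\). The symbol \(\poly(D)\) denotes a quantity bounded by a universal polynomial in \(D\). All the numbers in \eqref{eq:constants} have \(\poly(D)h\) bits.

\subsection{Integer routines}\label{ss:routines}

\begin{lemma}[Arithmetic]\label{lem:arith}
For \(S\ge1\), each of the following operations is performed by a switching network of width \(O(1)\) and depth \(O(S)\).
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Multiplication, and division with remainder, of integers of absolute value at most \(2^S\).
\item Given reals \(0\le a<b\) and an integer \(1\le G\le2^S\), finding the last convergent \(P_j/Q_j\) of \(a/b\) with \(Q_j\le G\), together with \(P_{j-1}\), \(Q_{j-1}\) and \(|Q_ja-P_jb|\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is binary long multiplication and division, with a bounded number of comparisons and conditional additions per digit.

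For (ii), start from \((r_{-1},P_{-1},Q_{-1})=(b,1,0)\) and \((r_0,P_0,Q_0)=(a,0,1)\), and use
\[
(r_{j+1},P_{j+1},Q_{j+1})=(r_{j-1},P_{j-1},Q_{j-1})+c_j(-r_j,P_j,Q_j),\qquad c_j=\lfloor r_{j-1}/r_j\rfloor .
\]
Here \(r_j=|Q_ja-P_jb|\). To perform one update, double a copy of \((r_j,P_j,Q_j)\) as long as its first entry stays at most \(r_{j-1}\). Then halve it back, making one conditional update at each scale. This takes \(O(1+\log c_j)\) steps.

Stop and return the data for index \(j\) if \(r_j=0\), if the third entry of the copy exceeds \(G\), or if \(Q_{j+1}>G\). This last attempt takes \(O(S)\) steps. Since \(Q_{j+1}\ge c_jQ_j\) and \(Q_{j+2}\ge2Q_j\), all the earlier updates together take \(O(S)\) steps.
\end{proof}

Part (ii) reduces fractions to lowest terms. It also finds, for a rational \(\kappa\), a matrix
\begin{equation}\label{eq:dirichlet}
\begin{pmatrix}s&t\\ s'&t'\end{pmatrix}\in GL_2(\Z)
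\qquad\text{with}\qquad1\le t\le H,\quad|s+t\kappa|\le1/H .
\end{equation}
Indeed, after removing the integer part of \(\kappa\), take \(G=H\) and the rows \((-P_j,Q_j)\) and \((-P_{j-1},Q_{j-1})\). Either \(Q_j\kappa=P_j\), or \(|Q_j\kappa-P_j|\le1/Q_{j+1}<1/H\); see \cite{Khi}.

We call a switching network of width \(\poly(D)\) and depth \(\poly(D)h\) an \emph{integer routine}. By Lemma~\ref{lem:arith}, an algorithm is an integer routine if it makes \(\poly(D)\) arithmetic operations, roundings, comparisons and calls to \eqref{eq:dirichlet}, all on rationals with \(\poly(D)h\) bits. To see this, unroll the loops, compute both outcomes of each conditional assignment, and select one by a switch. In dimension at most \(D+1\), this covers matrix inversion, Gram--Schmidt orthogonalization and size reduction of a lattice basis \cite{LLL,Sch}.

\subsection{One lattice step}\label{ss:lattice}

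We use a coarse version of the reduction of Lenstra, Lenstra and Lov\'asz \cite{LLL}. The swap is replaced by a two-dimensional Euclidean step, in the spirit of fast reduction in fixed dimension \cite{ER}. Since we can tolerate losses that are powers of \(H\), we make an exchange only when it gains a power of \(H\). The use of a long last Gram--Schmidt vector is familiar from integer relation algorithms \cite{HJLS}.

Here \(\det L\) denotes the covolume of a lattice \(L\) in its span, with \(\det\{0\}=1\). It is at least \(1\) when \(L\subset\Z^D\).

\begin{lemma}[Lattice step]\label{lem:lattice}
For \(1\le k\le D\) there is an integer routine with the following property. Its input consists of
\begin{itemize}[leftmargin=2em]
\item a basis \(b_1,\dots,b_k\) of a lattice \(L\subset\Z^D\), with \(|b_i|\le R\) and \(\det L\le(H\Xi)^{D-k}\);
\item a vector \(z\in\Z^k\) with \(N-1\le\|z\|_\infty\le N+1\).
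\end{itemize}
Its output is a basis \(b'_1,\dots,b'_k\) of \(L\) such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \(|b'_i|\le R\) for all \(i\), and \(b'_1,\dots,b'_{k-1}\) generate a lattice of determinant at most \((H\Xi)^{D-k+1}\);
\item if \(X\in\R^D\) and \(\mu>0\) satisfy \(|z_i-Nb_i\cdot X/\mu|\le1\) for all \(i\), then
\[
a=\sum_im_ib'_i\in L,\quad|a|\le H,\quad m_k>0\qquad\Longrightarrow\qquad a\cdot X>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(B\) be the matrix with rows \(b_i\). Compute
\[
B^\dagger=B^\top(BB^\top)^{-1},\qquad\xi=B^\dagger z,\qquad\zeta=\Xi\,\xi/\|\xi\|_\infty .
\]
Embed \(L\) in \(\R^{D+1}\) by \(\iota(a)=(a,a\cdot\zeta)\). For a basis of \(\iota(L)\), let \(\beta_1,\dots,\beta_k\) be the lengths of its Gram--Schmidt vectors. Projection onto the first \(D\) coordinates shows that
\begin{equation}\label{eq:partial}
\beta_1\cdots\beta_i\ge1,\qquad0\le i\le k .
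\end{equation}
Since \(\zeta\) lies in the span of \(L\), we also have
\begin{equation}\label{eq:det}
\Xi\le\beta_1\cdots\beta_k=\sqrt{1+|\zeta|^2}\,\det L\le(H\Xi)^{D-k+1}.
\end{equation}

\smallskip\noindent
\emph{Step 1: reduction.}
Size-reduce the basis, so that all its Gram--Schmidt coefficients have absolute value at most \(1/2\). This does not change the \(\beta_i\). Suppose that \(\beta_i>H^2\beta_{i+1}\) for some \(i\). Let \(\kappa\) be the coefficient of the \(i\)th Gram--Schmidt vector in \(\iota(b_{i+1})\). Using \eqref{eq:dirichlet}, replace \(b_i,b_{i+1}\) by \(sb_i+tb_{i+1}\) and \(s'b_i+t'b_{i+1}\). The new lengths satisfy
\[
\beta_{i+1}^2\le\tilde\beta_i^2=(s+t\kappa)^2\beta_i^2+t^2\beta_{i+1}^2\le\frac{2\beta_i^2}{H^2},
\qquad
\tilde\beta_{i+1}=\frac{\beta_i\beta_{i+1}}{\tilde\beta_i}\le\beta_i ,
\]
and the other lengths are unchanged. Size-reduce again and repeat.

Each exchange divides the potential \(\prod_{i\le k}(\beta_1\cdots\beta_i)\) by at least \(H/\sqrt2\ge\sqrt H\). The potential is initially at most \(H^{\poly(D)}\), and it is always at least \(1\) by \eqref{eq:partial}. So there are only \(\poly(D)\) exchanges.

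The number \(\max_i\beta_i\) never increases, and the vectors of a size-reduced basis have length at most \(\sqrt D\max_i\beta_i\). Thus the integer vectors \(b_i\) entering the successive exchanges obey a common bound of \(\poly(D)h\) bits. The whole computation is therefore an integer routine.

Let \(b'_1,\dots,b'_k\) be the final basis, so that \(\beta_i\le H^2\beta_{i+1}\) for all \(i<k\). Write its last Gram--Schmidt vector as \((\alpha,\tau)\in\R^D\times\R\). Change the sign of \(b'_k\), if necessary, so that \(\tau\ge0\).

\smallskip\noindent
\emph{Step 2: size bounds.}
By \eqref{eq:det}, \(\Xi\le H^{k(k-1)}\beta_k^k\). Hence
\begin{equation}\label{eq:long}
\beta_k\ge H^{2D+1}>2H .
\end{equation}
The lattice generated by \(b'_1,\dots,b'_{k-1}\) has determinant at most \(\beta_1\cdots\beta_{k-1}\), which is at most \((H\Xi)^{D-k+1}\) by \eqref{eq:det} and \eqref{eq:long}. Also \(\beta_k\le(H\Xi)^D\) by \eqref{eq:partial} and \eqref{eq:det}. It follows that \(|b'_i|\le\sqrt D\,H^{2D}(H\Xi)^D\le R\). This proves (i).

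\smallskip\noindent
\emph{Step 3: signs.}
The singular values of the input matrix \(B\) are at most \(DR\), and their product is \(\det L\ge1\). Thus \(\|B^\dagger\|\le(DR)^{D-1}\). Let \(X_L=B^\dagger BX\) be the orthogonal projection of \(X\) onto the span of \(L\). The hypothesis in (ii) and the equation \(z=B\xi\) give
\[
|\xi-(N/\mu)X_L|\le(DR)^D,\qquad\|\xi\|_\infty\ge\frac{N-1}{DR}=\Xi(DR)^D .
\]
Hence \(|\zeta-cX_L|\le1\) for some \(c>0\).

For \(a\) as in (ii), taking the inner product of \(\iota(a)\) with \((\alpha,\tau)\) yields
\[
a\cdot\alpha+\tau\,a\cdot\zeta=m_k\beta_k^2\ge\beta_k^2 .
\]
By \eqref{eq:long}, \(\tau\,a\cdot\zeta\ge\beta_k^2-H\beta_k>H\beta_k\). Since \(0\le\tau\le\beta_k\), this forces \(a\cdot\zeta>H\). Finally,
\[
c\,a\cdot X=a\cdot cX_L\ge a\cdot\zeta-|a|>0 .\qedhere
\]
\end{proof}

\subsection{Digits, products and offsets}\label{ss:digits}

The controller stores an integer \(m\) as \(\mu m\), where \(\mu\ge0\) is the size of the current real residual. Thus a decision made very near a vertex is stored at a very small scale, as continuity requires. The next lemma is a homogeneous form of bit extraction \cite{BMM}.

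\begin{lemma}[Digit and product gadgets]\label{lem:digits}
For an integer \(S\ge1\) and \(0<\eta<1\), there are bias-free ReLU networks of width \(O(1)\) and depth \(O(S)\) that perform the following maps for all \(\mu\ge0\):
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \((\mu,\mu t)\mapsto\mu\lfloor t\rfloor\), if \(|t|\le2^S\) and \(t-\lfloor t\rfloor\le1-\eta\);
\item \((\mu,\mu m,\lambda)\mapsto\lambda m\), if \(m\in\Z\), \(|m|\le2^S\) and \(|\lambda|\le2^S\mu\).
\end{enumerate}
The width and depth do not depend on \(\eta\).
\end{lemma}

\begin{proof}
Start with \(s=\mu(t+2^S)\). For \(j=S+1,\dots,0\), compute
\[
e_j=\min\bigl\{\mu,\ \eta^{-1}(s-2^j\mu+\eta\mu)_+\bigr\}
\]
and replace \(s\) by \(s-2^je_j\). By the condition on the fractional part, at every step either \(s\ge2^j\mu\) or \(s\le(2^j-\eta)\mu\). Therefore \(e_j=\mu\epsilon_j\), where the \(\epsilon_j\) are the binary digits of \(\lfloor t\rfloor+2^S\). Accumulating \(\sum_j2^je_j-2^S\mu\) proves (i).

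For (ii), take \(t=m\). Then \(\epsilon_j\lambda=\max\{-2^Se_j,\min\{\lambda,2^Se_j\}\}\), and we accumulate \(\sum_j2^j\epsilon_j\lambda-2^S\lambda\).
\end{proof}

Rounding can fail near an integer, so we will round with several offsets. Put \(R'=(2N+1)R\). Call \(\theta\in[0,1)\) \emph{bad for} \(X\in\R^D\) if there are \(a,b\in\Z^D\) with
\begin{equation}\label{eq:bad}
|a|,|b|\le R',\qquad b\cdot X>0,\qquad\Bigl|\theta-\frac{a\cdot X}{b\cdot X}\Bigr|\le\eta .
\end{equation}
The following argument counts optimal bases, as is done in randomized linear programming \cite{Cla}.

\begin{lemma}[Offsets]\label{lem:offsets}
There are \(\eta\in(0,1)\) and \(\theta_1,\dots,\theta_{2D+1}\in[0,1)\) such that, for every \(X\in\R^D\), the offset \(\theta_j\) is bad for at most \(D\) indices \(j\).
\end{lemma}

\begin{proof}
Choose the offsets independently and uniformly. Suppose that, for some \(X\), the offsets indexed by a set \(J\) of size \(D+1\) are bad, with witnesses \((a_j,b_j)\). Then a positive multiple of \(X\) lies in each of the polyhedra
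\[
P_j=\{Y:\ b_j\cdot Y\ge1,\quad|a_j\cdot Y-\theta_j\,b_j\cdot Y|\le\eta\,b_j\cdot Y\},\qquad j\in J .
\]
Let \(Y^*\) be the point of least norm in their intersection. It is a nonnegative combination of inward normals of constraints that are active at \(Y^*\). By Carath\'eodory's theorem for cones, \(D\) normals suffice. Hence, for some \(j_0\in J\), it is also the point of least norm in \(\bigcap_{j\in J\setminus\{j_0\}}P_j\).

Now fix \(J\), \(j_0\) and all the witnesses. The latter point, when it exists, depends only on offsets other than \(\theta_{j_0}\). Its membership in \(P_{j_0}\) confines \(\theta_{j_0}\) to an interval of length \(2\eta\). All these events are semialgebraic, hence measurable. So the probability that any such \(X\) exists is at most
\[
2^{2D+1}(D+1)(2R'+1)^{2D(D+1)}\cdot2\eta ,
\]
which is less than \(1\) for small \(\eta\).
\end{proof}

\subsection{The controller}\label{ss:controller}

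For \(X\in\R^D\), define the cone
\[
\cC_h(X)=\{w\in\R^D:\ a\cdot w\ge0\text{ whenever }a\in\Z^D,\ \|a\|_\infty\le2^h,\ a\cdot X\ge0\}.
\]

\begin{proposition}[Exact lattice controller]\label{prop:controller}
There are a finite set \(\cW\subset\Z^D\) and maps
\[
Z_{j,i}:\R^D\to\R^D,\qquad1\le j\le2D+1,\quad1\le i\le4D,
\]
jointly computed by a ReLU network of width \(\poly(D)\) and depth \(\poly(D)h\), with the following property. For every \(X\in\R^D\), at least \(D+1\) indices \(j\) satisfy both of the following:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \(X=\sum_{i=1}^{4D}(-1)^{i+1}Z_{j,i}(X)\);
\item every \(Z_{j,i}(X)\) is a nonnegative multiple of an element of \(\cW\cap\cC_h(X)\).
\end{enumerate}
\end{proposition}

\begin{proof}
Take \(\eta\) and the offsets from Lemma~\ref{lem:offsets}. For each \(\theta=\theta_j\) we construct a network that satisfies (i) and (ii) whenever \(\theta\) is not bad for \(X\).

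\smallskip\noindent
\emph{Step 1: the ideal algorithm.}
We maintain \(B\in GL_D(\Z)\), with rows \(b_1,\dots,b_D\), starting from the identity. For \(k=D,D-1,\dots,1\), stage \(k\) is as follows. Put
\[
y=(b_i\cdot X)_{i\le k},\qquad\mu=\|y\|_\infty .
\]
If \(\mu=0\), stop. Otherwise let \(z_i=\lfloor Ny_i/\mu+\theta\rfloor\), and replace the first \(k\) rows of \(B\) by the basis from Lemma~\ref{lem:lattice}. Part (i) of that lemma ensures its hypotheses at the next stage. In particular, all rows always have length at most \(R\).

Let \(v_1,\dots,v_D\) be the columns of \(B^{-1}\). They are integer vectors, and \(|v_i|\le R^{D-1}\) by Hadamard's inequality. Stage \(k\) multiplies \(B\) on the left by \(\operatorname{diag}(T,I)\) for some \(T\in GL_k(\Z)\). So it leaves \(b_i\) and \(v_i\) unchanged for \(i>k\), and \(b_k,v_k\) are final once stage \(k\) is complete. For the final matrix, put \(\lambda_k=b_k\cdot X\). Then
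\begin{equation}\label{eq:expansion}
X=\sum_k\lambda_kv_k ,
\end{equation}
and \(\lambda_k=0\) unless stage \(k\) was completed.

\smallskip\noindent
\emph{Step 2: the rays.}
Put \(Q=R^D\) and \(w_{D+1}=0\). For each completed stage, define
\[
w_k=Qw_{k+1}+v_k .
\]
We claim that \(w_k\in\cC_h(X)\). Let \(a\in\Z^D\) satisfy \(\|a\|_\infty\le2^h\) and \(a\cdot w_k<0\). We must show that \(a\cdot X<0\).

Let \(l\ge k\) be the largest index with \(a\cdot v_l\ne0\). The numbers \(a\cdot v_i\) are integers of absolute value at most \(HR^{D-1}<Q\). Hence \(a\cdot w_k\) has the same sign as \(a\cdot v_l\), which is therefore negative. The \(a\cdot v_i\) are the coordinates of \(a\) in the basis \((b_i)\). So \(-a\) lies in the lattice treated at stage \(l\), and its last coordinate in the basis produced there is positive. Lemma~\ref{lem:lattice}(ii) gives \(a\cdot X<0\), as required.

The four vectors output at stage \(k\) are the four terms, without their signs, on the right of
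\[
\lambda_kv_k=(\lambda_k)_+w_k-(\lambda_k)_-w_k+Q(\lambda_k)_-w_{k+1}-Q(\lambda_k)_+w_{k+1}.
\]
Stages that are not completed output zeros. By \eqref{eq:expansion}, these vectors satisfy (i) and (ii), with \(\cW\) the set of integer vectors of length at most \(DQ^D\).

\smallskip\noindent
\emph{Step 3: the network.}
The state entering stage \(k\) is \((y,\mu,\mu B)\). Initially it is \((X,\|X\|_\infty,\|X\|_\infty I)\). We use Lemma~\ref{lem:digits} with a sufficiently large \(S=\poly(D)h\), and perform three operations.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item Apply the digit gadget to \((\mu,Ny_i+\theta\mu)\) to obtain \(\mu z_i\), for \(i\le k\).
\item The matrix \(T\), the updated matrix \(B'\), and the vectors \(w_k,w_{k+1}\) are computed from \((z,B)\) by an integer routine. There are finitely many admissible inputs, so Lemma~\ref{lem:rays} produces \(\mu T\), \(\mu B'\), \(\mu w_k\) and \(\mu w_{k+1}\).
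\item Use the product gadget to compute \(y'=Ty\). Put \(\lambda_k=y'_k\) and \(\mu'=\max_{i<k}|y'_i|\), with \(\mu'=0\) if \(k=1\). Use the gadget again to compute \(\mu'B'\) and the four output vectors. The next state is \(((y'_i)_{i<k},\mu',\mu'B')\).
\end{enumerate}
The entries of \(T\) are entries of \(B'B^{-1}\), so they have absolute value at most \(R^D\). Thus \(\|y'\|_\infty\le DR^D\mu\), and every use of the product gadget is within its range. All the blocks are bias-free. If \(\mu=0\), the state is zero, and so are all subsequent states and new outputs. Earlier outputs are carried in separate channels.

It follows that the network reproduces the ideal algorithm unless (a) fails at a stage with \(\mu>0\). At the first such failure, there are an index \(i\) and an integer \(m\) with
\[
|m|\le N+1,\qquad|Ny_i/\mu+\theta-m|\le\eta .
\]
The incoming state is still exact. Hence \(y_i=b_i\cdot X\) and \(\mu=b\cdot X\), where \(b\) is a row of \(B\) or the negative of one. Then \eqref{eq:bad} holds with \(a=mb-Nb_i\), so \(\theta\) is bad for \(X\).

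There are \(D\) stages, each of width \(\poly(D)\) and depth \(\poly(D)h\). Running the networks for the \(2D+1\) offsets in parallel completes the proof.
\end{proof}

\subsection{From the controller to exact realization}\label{ss:final}

Let \(\Tr\) be the trace from \(\K\) to \(\mathbb Q\), and let \(\omega^*_1,\dots,\omega^*_r\in\K\) be the dual basis, defined by \(\Tr(\omega_l\omega^*_{l'})=\delta_{ll'}\). Then
\begin{equation}\label{eq:dual}
\alpha=\sum_l\omega^*_l\Tr(\omega_l\alpha)\quad(\alpha\in\K),\qquad\sum_l\omega_l\omega^*_l=1 .
\end{equation}
For the second identity, let \(A\) and \(A_*\) be the square matrices whose rows are the conjugates of the two bases. Duality says that \(A^\top A_*=I\). Hence \(A_*A^\top=I\), and the identity is one of the diagonal entries.

\begin{lemma}[Positive trace formula]\label{lem:trace}
There are finitely many positive elements \(\gamma_s\in\cO\) and reals \(c_s\ge0\) such that
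\[
\alpha=\sum_sc_s\Tr(\gamma_s\alpha)\qquad\text{for all }\alpha\in\K .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, the vector \(\omega^*\in\R^r\) lies in the open half-space \(\{t:\omega\cdot t>0\}\). Enclose it in a small rational box inside that half-space. Clearing the denominators of the vertices, we get \(\omega^*=\sum_sc_st_s\) with \(c_s\ge0\), \(t_s\in\Z^r\) and \(\omega\cdot t_s>0\). Take \(\gamma_s=\omega\cdot t_s\) and use the first identity in \eqref{eq:dual}.
\end{proof}

The proof ends with a median. Medians were used to remove exceptional regions in ReLU approximation in \cite{LSYZ}.

\begin{proof}[Proof of Theorem~\ref{thm:arithmetic}]
Put \(D=(d+1)r\). For \(x\in\Omega\), define \(X\in\R^D\) by \(X_{il}=\omega_l\bar x_i\). Define a linear map \(\Pi:\R^D\to\R^{d+1}\) by \((\Pi Z)_i=\sum_l\omega^*_lZ_{il}\). For \(a\in\cO^{d+1}\) and \(w\in\Z^D\) we have
\[
\Pi X=\bar x,\qquad\hat a\cdot X=a\cdot\bar x,\qquad\hat a\cdot w=\Tr(a\cdot\Pi w).
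\]
Choose an integer \(h_0\ge0\), depending only on \(\K\) and its basis, such that \(\|\widehat{\gamma_sa}\|_\infty\le2^{h_0}\|\hat a\|_\infty\) for all \(s\) and \(a\). Apply Proposition~\ref{prop:controller} with \(h+h_0\) in place of \(h\).

Let \(E\) be the finite set of points \(z\in\Omega\) such that \(\bar z\) is a positive multiple of an element of \(\Pi\cW\). Apply Lemma~\ref{lem:rays} to \(E\) and the given switching network. This yields a bias-free ReLU network \(F\), of width \(2W+1\) and depth \(n\), with \(F(\mu\bar z)=\mu f(z)\) for \(\mu\ge0\) and \(z\in E\). We claim that
\begin{equation}\label{eq:median}
f(x)=\operatorname*{median}_{1\le j\le2D+1}\ \sum_{i=1}^{4D}(-1)^{i+1}F\bigl(\Pi Z_{j,i}(X)\bigr),\qquad x\in\Omega,
\end{equation}
where the median is taken componentwise.

Fix \(x\), and let \(P\ni x\) be one of the polytopes in Definition~\ref{def:height}. Write \(f(z)=\ell(\bar z)\) on \(P\), with \(\ell\) linear. Let \(w\in\cW\cap\cC_{h+h_0}(X)\). Suppose that \(a\) is one of the forms defining \(P\), or is \((1,0,\dots,0)\). Then \(\widehat{\gamma_sa}\cdot X=\gamma_s\,a\cdot\bar x\ge0\), so Lemma~\ref{lem:trace} gives
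\[
a\cdot\Pi w=\sum_sc_s\,\widehat{\gamma_sa}\cdot w\ge0 .
\]
In particular \((\Pi w)_0\ge0\). If this coordinate is positive, then \(\Pi w\) is a positive multiple of \(\bar z\) for some \(z\in P\cap E\). If it is zero, the remaining coordinates form a recession direction of the bounded set \(P\), so \(\Pi w=0\). In both cases \(F=\ell\) on all nonnegative multiples of \(\Pi w\).

For each index \(j\) supplied by Proposition~\ref{prop:controller}, the sum in \eqref{eq:median} therefore equals \(\ell(\Pi X)=f(x)\). These indices form a majority, which proves \eqref{eq:median}.

The right side of \eqref{eq:median} consists of the controller, then \(4D(2D+1)\) parallel copies of \(F\), and finally a sorting network of width \(O(Dp)\) and depth \(O(D)\). Its width is \(\poly(D)W\), and its depth is \(n+\poly(D)(h+h_0)\).
\end{proof}

\begin{remark}
The controller and the set \(E\) do not depend on \(f\). Moreover, the switching network is used only on \(E\), and need not compute \(f\) anywhere else. For functions of height at most \(h\), exact realization on all of \(\Omega\) thus costs only a constant factor in width, and \(O(h)\) layers, more than interpolation on one fixed finite set.
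\end{remark}

\section{Corollaries and applications}\label{sec:applications}

\subsection{The linear-depth class}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Every ReLU network is a switching network, so (i) implies (ii). The converse is Theorem~\ref{thm:curves} or Theorem~\ref{thm:arithmetic}.

For the last assertion, let \(\mathcal A\) be the finite set of coefficients and \(\K\) the field it generates. Choose a positive integer \(q\) with \(q\mathcal A\subset\cO\). Multiplication by \(q\), or by an element of \(q\mathcal A\), increases the largest integer coordinate by at most a fixed factor. The width is fixed. So, by induction on \(j\), each frozen test in layer \(j\), multiplied by \(q^j\), has coefficients in \(\cO\) with \(O(j)\) bits. By \eqref{eq:closure}, the cells show that \(f_n\) has height \(O(n)\).
\end{proof}

\subsection{Nonuniform and nonlinear refinement}

Fix \(m\ge2\). For each stage \(j\ge1\), let \(\Omega_{j,0},\dots,\Omega_{j,m-1}\) be polytopes that cover \(\Omega\), each defined by at most \(m\) inequalities. Let \(\phi_{j,i}\) be invertible affine maps with \(\phi_{j,i}(\Omega_{j,i})\subset\Omega\). Define
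\begin{equation}\label{eq:RB}
f_j(x)=G_{j,i}\bigl(x,f_{j-1}(\phi_{j,i}(x))\bigr),\qquad i=\min\{i':x\in\Omega_{j,i'}\}.
\end{equation}
We assume that \(f_0:\Omega\to\R^p\) and the maps \(G_{j,i}\) are switching networks of uniformly bounded width and depth.

\begin{corollary}\label{cor:refinement}
Suppose that \(f_n\) is continuous. Then it has an exact ReLU realization of fixed width and depth \(O(n)\) in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item \(d=1\), with arbitrary real data;
\item \(d\) is arbitrary, \(f_0\) and the \(G_{j,i}\) are affine with arbitrary real coefficients, and \(\Omega\), the \(\Omega_{j,i}\) and the \(\phi_{j,i}\) have coefficients in a fixed finite set of algebraic numbers.
\end{enumerate}
\end{corollary}

\begin{proof}
For \(j=n,\dots,1\), find the index \(i_j\) of the current point, apply \(\phi_{j,i_j}\), and add \(i_jm^{n-j}\) to a register. Evaluate \(f_0\). Then, for \(j=1,\dots,n\), read and remove the leading digit \(i_j\) of that register, undo \(\phi_{j,i_j}\), and apply \(G_{j,i_j}\). This is a switching network of fixed width and depth \(O(n)\), so (a) follows from Theorem~\ref{thm:curves}.

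In case (b), prescribe the outcomes of all the tests in the first pass. The corresponding inputs form a convex set on which \(f_n\) is affine. If this set is nonempty, its closure is defined by the corresponding weak inequalities, and \(f_n\) is affine there by continuity. Each inequality is one of finitely many fixed forms, composed with at most \(n\) of the maps \(\phi_{j,i}\). Clearing denominators as above gives height \(O(n)\), and Theorem~\ref{thm:arithmetic} applies.
\end{proof}

The vectorized cascade identity of \cite[\S2.6]{BG1} has the form \eqref{eq:RB}, with \(M\) equal intervals and linear maps \(G_{j,i}\). After gluing the unit intervals as in \cite[\S3.6]{BG1}, case (a) recovers the fixed-width, linear-depth bounds of \cite{DDD,BG1,BG2,BG3}. It also allows unequal real knots, as in fractal interpolation \cite{Bar}, together with nonlinear copy rules, and both may change at every stage.

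\begin{example}[Subdivision without a lattice]
Let \(\Omega\) be a triangle with rational vertices. Split it into three triangles at its centroid, and let \(\phi_i\) map the \(i\)th triangle affinely onto \(\Omega\). Let \(g\) be the hat function of the centroid. Given arbitrary real matrices \(A_{j,i}\) and vectors \(v_j\), put \(f_0=0\) and
\[
f_j=A_{j,i}\,f_{j-1}\circ\phi_i+g\,v_j\qquad\text{on the \(i\)th triangle}.
\]
By induction, \(f_j\) is continuous and vanishes on \(\partial\Omega\). Case (b) gives fixed width and depth \(O(n)\) for \(f_n\). Here \(2^n\) mesh triangles meet at each corner of \(\Omega\), so Theorem~\ref{thm:geometric} would give only exponential width.
\end{example}

\subsection{Curves assembled by copying}

A curve need not have levels or a dilation factor to be realized efficiently. It is enough that each new arc is a transformed copy of something already drawn.

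\begin{corollary}[One layer per copy]\label{cor:copy}
Let \(t_0<\dots<t_n\), and let \(\gamma:[t_0,t_n]\to\R^p\) be continuous. Suppose that, for \(1\le j\le n\) and \(t\in[t_{j-1},t_j]\),
\[
\gamma(t)=A_j\gamma(\alpha_jt+\beta_j)+tu_j+v_j,\qquad\alpha_jt+\beta_j\in[t_0,t_{j-1}],
\]
where \(A_j\in\R^{p\times p}\), \(u_j,v_j\in\R^p\) and \(A_1=0\). Then \(\gamma\in\Ups_{116p^2,\,n+1}(\ReLU;1,p)\).
\end{corollary}

\begin{proof}
On input \(x\), start from \((t,P,Q,c)=(x,I,xI,0)\). For \(j=n,\dots,1\), if \(t>t_{j-1}\) or \(j=1\), make the affine update
\[
(t,P,Q,c)\longmapsto\bigl(\alpha_jt+\beta_j,\ PA_j,\ (\alpha_jQ+\beta_jP)A_j,\ c+Qu_j+Pv_j\bigr).
\]
Before step \(j\) we have \(t\in[t_0,t_j]\). Each update preserves the relations \(Q=tP\) and \(\gamma(x)=P\gamma(t)+c\). At the end \(P=0\), so \(c=\gamma(x)\). Each step is one switching layer of width \(2(2p^2+p+1)\le8p^2\). Now apply Theorem~\ref{thm:curves}.
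\end{proof}

\begin{example}[Lindenmayer curves]
Consider the stage-\(n\) turtle curve of a fixed deterministic context-free L-system without brackets, parametrized by arclength. Nodes of the derivation tree with the same symbol and level draw congruent arcs. Expand only the leftmost node of each kind, as in the usual passage from a grammar to a Lempel--Ziv parse \cite{Ryt}. This leaves \(O(n)\) arcs, each of which is a segment or a congruent copy of an earlier arc. Corollary~\ref{cor:copy} gives an absolute width bound and depth \(O(n)\), whether or not the production rules have equal lengths.
\end{example}

\subsection{An example from continued fractions}

For \(n\ge1\), let
\[
\psi_n(x)=\min_{1\le q\le2^n}\dist(qx,\Z),\qquad x\in[0,1].
\]
This function is continuous. Its breakpoints include every fraction in \((0,1)\) with denominator at most \(2^n\). By the best approximation property of convergents \cite{Khi}, \(\psi_n(x)=|Q_jx-P_j|\) for the last convergent with \(Q_j\le2^n\). Lemma~\ref{lem:arith}(ii) computes this quantity in \(O(n)\) switching layers, with one extra test for \(x=1\). By Theorem~\ref{thm:curves}, \(\psi_n\) has an exact ReLU realization of fixed width and depth \(O(n)\).

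\section{Conclusions}\label{sec:conclusions}

For curves, continuity of the output is the only condition needed to turn a switching network into a ReLU network, and the cost is one layer and a constant factor in width. In any fixed dimension the same orders of width and depth are kept if the cells have angles bounded below, or if the linear pieces have height proportional to the depth. In these settings, a linear-depth realization theorem follows from any evaluation algorithm with bounded memory and linearly many affine steps and sign tests.

Two questions remain. The first is whether constant-factor seam removal holds for \(d\ge2\) with arbitrary real coefficients and no angle condition. The second is which switching networks admit such a conversion with weights bounded independently of the depth, as stationary lattice refinement does \cite{GB}.

\end{document}
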